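# A Scalar Proof of the Local Optimality of the LMS-Newton Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Moustakides ranked constant gain adaptive algorithms by their efficacy, a small step size measure of convergence speed at fixed misadjustment. For stable algorithms with $N$ coefficients and stationary input with a nonsingular covariance matrix, he showed that the maximum efficacy is $1/N$. It is attained exactly when the combined regression vector is a positive multiple of the LMS-Newton one. We give a simpler proof of this theorem, including the case of equality, with no additional assumption. After one change of coordinates, only the diagonal of the underlying Lyapunov equation is needed. The bound and the form of the optimum then follow from the same scalar identity.**

***Index Terms*— Adaptive filters, efficacy, LMS-Newton algorithm, Lyapunov equation.**

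## I. Introduction

The step size of a constant gain adaptive algorithm trades convergence speed against steady-state error. To compare two algorithms fairly, one tunes them to the same steady-state error and asks which is faster. For small step sizes, this comparison can be made analytically.

Early work concerned variants of LMS. Duttweiler [4] studied nonlinearities in the update for i.i.d. input, and Bershad [2] optimized the data nonlinearity for Gaussian input. Moustakides [6] allowed the regression vectors to be general functions of the input history and introduced a performance measure, the *efficacy*, for this class. His main result [6, Th. 3] is that, among stable algorithms with persistently exciting stationary input, the efficacy is maximized by LMS-Newton [8]. The result also identifies all maximizers.

The only earlier proof known to us is the one in [6]. It bounds the covariance of the regression vector by a Schur complement argument, introduces a second Lyapunov equation, and compares the two solutions by monotonicity. It then inverts the second solution and applies the Schwarz inequality for the trace inner product to products involving matrix square roots. To find the maximizers, it combines three equality conditions with a diagonalizability argument. A related classical theorem states that the Newton gain minimizes the asymptotic covariance for step sizes $1/n$; see [1] and [3, Th. 2.1]. That theorem concerns a different Lyapunov equation, and its matrix ordering does not carry over to the present problem, as Section V shows.

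In this paper, we reduce the theorem to a statement about two scalar random variables. Suppose that $\mathbb{E}\{x^2\}=1$, $\mathbb{E}\{zx\}=b$, and $\mathbb{E}\{z^2\}=2bd$ with $d\ge 0$. Then

$$0\le \mathbb{E}\{(z-bx)^2\}=b(2d-b). \tag{1}$$

Hence $b\le 2d$, and $b=2d$ forces $z=bx$. In suitable coordinates, the diagonal of the Lyapunov equation consists of $N$ instances of this situation. Adding the inequalities gives the bound, and the equality case gives the optimum algorithm.

The coordinates come from the classical simultaneous diagonalization of two quadratic forms. The same device underlies balanced realizations [5], [7], where Lyapunov equations are also studied with their solutions in diagonal form. From [6], we keep the idea of bounding the slowest mode by a trace. Our contribution is the scalar argument that replaces the remaining steps.

Sections II and III describe the algorithms and the efficacy. Section IV proves the theorem, Section V gives an example, and Section VI concludes. The one standard fact we need about Lyapunov equations is proved in the Appendix.

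## II. Background Material

We follow the notation of [6]. Scalars are lowercase, vectors are uppercase, and matrices are boldface. The superscript $t$ denotes transposition. Equalities between random variables hold almost surely.

The real input vectors $X_n$, of length $N$, and the desired responses $y_n$ satisfy $y_n=W_*^tX_n+w_n$, where $w_n$ is noise. The unknown vector $W_*$ is estimated by

$$W_n=W_{n-1}+\mu\sum_{i=0}^{p-1}\left(y_{n-i}-W_{n-1}^tX_{n-i}\right)Z_{n,i} \tag{2}$$

where $\mu>0$ is the step size and the regression vectors $Z_{n,i}$ are real functions of the input history. Define the *combined regression vector* $\overline{Z}_n=\sum_{i=0}^{p-1}Z_{n+i,i}$ and the matrices

$$\boldsymbol{Q}=\mathbb{E}\{X_nX_n^t\},\qquad \boldsymbol{A}=\mathbb{E}\{\overline{Z}_nX_n^t\},\qquad \boldsymbol{R}=\mathbb{E}\{\overline{Z}_n\overline{Z}_n^t\}. \tag{3}$$

The matrix $\boldsymbol{A}$ need not be symmetric or diagonalizable. We write $\lambda_{\min}(\boldsymbol{A})$ for the smallest real part of its eigenvalues.

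### A. Assumptions

1) The input and regression vectors are jointly stationary with finite second moments, and $\boldsymbol{Q}$ is positive definite.

2) The algorithm is *stable*, that is, $\lambda_{\min}(\boldsymbol{A})>0$.

Both assumptions are in force in [6, Th. 3]. Stability enters there through the steady-state analysis that defines the efficacy, and it is invoked in the proof. The fourth moments assumed in [6] are not needed for the optimization.

### B. The Lyapunov Equation

Under Assumption 2, the equation

$$\boldsymbol{A}\boldsymbol{P}+\boldsymbol{P}\boldsymbol{A}^t=\boldsymbol{R} \tag{4}$$

has a unique solution $\boldsymbol{P}$, which is symmetric and non-negative definite (Lemma 1 in the Appendix).

## III. Local Performance Measure

The efficacy of a stable algorithm is defined in [6, eq. (19)] as

$$\mathrm{EFF}=\frac{\lambda_{\min}(\boldsymbol{A})}{2\,\mathrm{trace}\{\boldsymbol{Q}\boldsymbol{P}\}}. \tag{5}$$

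To interpret it, let the noise be zero mean, white, independent of the input, and of variance $\sigma_w^2$. Under the independence assumption and to first order in $\mu$, [6] obtains the convergence rate $2\mu\lambda_{\min}(\boldsymbol{A})$ and the steady-state excess mean square error $\mu\sigma_w^2\,\mathrm{trace}\{\boldsymbol{Q}\boldsymbol{P}\}$. At a fixed small steady-state error, the rate is thus proportional to (5). These estimates only motivate the definition and play no part in the proof.

## IV. Locally Optimum Algorithms

The LMS-Newton algorithm is the case $p=1$, $Z_{n,0}=\boldsymbol{Q}^{-1}X_n$ of (2). We now prove its optimality.

*Theorem 1 (Moustakides [6, Th. 3]):* Under Assumptions 1 and 2, we have $\mathrm{EFF}\le 1/N$. Equality holds if and only if $\overline{Z}_n=\alpha\boldsymbol{Q}^{-1}X_n$ for some scalar $\alpha>0$.

*Proof:* We choose coordinates in which the input is white and $\boldsymbol{P}$ is diagonal. Factor $\boldsymbol{Q}=\boldsymbol{L}\boldsymbol{L}^t$, let $\boldsymbol{U}$ be an orthogonal matrix of eigenvectors of $\boldsymbol{L}^t\boldsymbol{P}\boldsymbol{L}$, and set $\boldsymbol{T}=\boldsymbol{L}\boldsymbol{U}$. Then

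$$\boldsymbol{T}\boldsymbol{T}^t=\boldsymbol{Q},\qquad \boldsymbol{T}^t\boldsymbol{P}\boldsymbol{T}=\boldsymbol{D}=\mathrm{diag}(d_1,\ldots,d_N),\qquad d_i\ge0. \tag{6}$$

Let $x_i$ and $z_i$ be the elements of $\boldsymbol{T}^{-1}X_n$ and $\boldsymbol{T}^t\overline{Z}_n$, respectively. We have $\mathbb{E}\{x_ix_j\}=\delta_{ij}$, and the matrix $\boldsymbol{B}=[\mathbb{E}\{z_ix_j\}]=\boldsymbol{T}^t\boldsymbol{A}(\boldsymbol{T}^t)^{-1}$ is similar to $\boldsymbol{A}$. Denote its diagonal elements by $b_i=\mathbb{E}\{z_ix_i\}$.

In these coordinates, (4) reads $\boldsymbol{B}\boldsymbol{D}+\boldsymbol{D}\boldsymbol{B}^t=\boldsymbol{T}^t\boldsymbol{R}\boldsymbol{T}$. Its $i$th diagonal element is $2b_id_i=\mathbb{E}\{z_i^2\}$, so

$$0\le\mathbb{E}\{(z_i-b_ix_i)^2\}=\mathbb{E}\{z_i^2\}-b_i^2=b_i(2d_i-b_i). \tag{7}$$

Since $d_i\ge0$, this gives $b_i\le 2d_i$. The trace of $\boldsymbol{A}$ is the sum of the real parts of its eigenvalues, and therefore

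$$0<N\lambda_{\min}(\boldsymbol{A})\le\mathrm{trace}\{\boldsymbol{A}\}=\sum_{i=1}^N b_i\le2\sum_{i=1}^N d_i=2\,\mathrm{trace}\{\boldsymbol{Q}\boldsymbol{P}\}. \tag{8}$$

Thus the denominator in (5) is positive, and $\mathrm{EFF}\le1/N$.

If $\mathrm{EFF}=1/N$, then (8) forces $b_i=2d_i$ for every $i$, and (7) gives $z_i=b_ix_i$. Hence $\boldsymbol{B}$ is diagonal, and the $b_i$ are the eigenvalues of $\boldsymbol{A}$. By equality in (8), their mean equals their minimum, so they all equal $\alpha=\lambda_{\min}(\boldsymbol{A})>0$. This says that $\boldsymbol{T}^t\overline{Z}_n=\alpha\boldsymbol{T}^{-1}X_n$, that is, $\overline{Z}_n=\alpha\boldsymbol{Q}^{-1}X_n$.

Conversely, if $\overline{Z}_n=\alpha\boldsymbol{Q}^{-1}X_n$ with $\alpha>0$, then $\boldsymbol{A}=\alpha\boldsymbol{I}_N$, $\boldsymbol{R}=\alpha^2\boldsymbol{Q}^{-1}$, and $\boldsymbol{P}=(\alpha/2)\boldsymbol{Q}^{-1}$. Hence $\mathrm{EFF}=1/N$. ■

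Taking $\boldsymbol{Q}$ proportional to the identity recovers [6, Cor. 2].

*Corollary 1:* If $\boldsymbol{Q}=\sigma_x^2\boldsymbol{I}_N$, then LMS ($p=1$, $Z_{n,0}=X_n$) has the maximum efficacy among the algorithms satisfying Assumptions 1 and 2.

*Comment:* The inequality $\mathrm{trace}\{\boldsymbol{A}\}\le2\,\mathrm{trace}\{\boldsymbol{Q}\boldsymbol{P}\}$ is also the core of the original proof, where it is reached through the matrix relations (22)–(30) of [6]. Here it comes from (7). The change of coordinates brings in no extra tool, since the original proof also diagonalizes a symmetric matrix when it treats equality. Diagonalizing at the start, and using $\boldsymbol{P}$ itself, removes the Schur complement, the second Lyapunov equation, the monotonicity argument, and the matrix Schwarz inequality. No Lyapunov solution has to be inverted, and diagonalizability of $\boldsymbol{A}$ needs no separate argument.

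## V. Example

The following example illustrates (7) and shows why the choice of coordinates matters. Let $N=2$, $p=1$, $\boldsymbol{Q}=\boldsymbol{I}_2$, and $\overline{Z}_n=\boldsymbol{A}X_n$, where

$$\boldsymbol{A}=\begin{bmatrix}1&1\\-9&9\end{bmatrix},\qquad\text{so that}\qquad \boldsymbol{R}=\begin{bmatrix}2&0\\0&162\end{bmatrix},\qquad \boldsymbol{P}=\begin{bmatrix}1&0\\0&9\end{bmatrix}. \tag{9}$$

The eigenvalues of $\boldsymbol{A}$ are $5\pm\sqrt7$, and $\mathrm{EFF}=(5-\sqrt7)/20\approx0.118$. We may take $\boldsymbol{T}=\boldsymbol{I}_2$, which gives $b_1=d_1=1$ and $b_2=d_2=9$. The residuals in (7) are $z_1-x_1=x_2$ and $z_2-9x_2=-9x_1$. Their powers are $1$ and $81$, as (7) predicts.

Whitening alone would not suffice. For the unit vector $V=[2,\,-1]^t/\sqrt5$, we find $V^t\boldsymbol{A}V=29/5$ but $2V^t\boldsymbol{P}V=26/5$. The termwise comparison in (8) therefore fails in an orthonormal basis containing $V$, although the input is white in that basis too.

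The example also shows that the optimality is not a matrix ordering. LMS-Newton with the same $\lambda_{\min}$ has the Lyapunov solution $\frac12(5-\sqrt7)\boldsymbol{I}_2\approx1.177\,\boldsymbol{I}_2$. Its trace is smaller than that of $\boldsymbol{P}$ in (9), but its first diagonal element is larger.

## VI. Conclusion

We have given a short proof of Moustakides' theorem that LMS-Newton maximizes the efficacy among stable algorithms with persistently exciting stationary input. When the input is white and the Lyapunov solution is diagonal, each coordinate obeys the scalar identity (1). This identity yields both the bound $1/N$ and the description of all algorithms that attain it.

## Appendix

For completeness, we include the textbook proof of the fact used in Section II-B.

*Lemma 1:* If $\lambda_{\min}(\boldsymbol{A})>0$ and $\boldsymbol{R}$ is symmetric and non-negative definite, then (4) has a unique solution, which is symmetric and non-negative definite.

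*Proof:* For any solution $\boldsymbol{P}$, the matrix $e^{-\boldsymbol{A}\tau}\boldsymbol{P}e^{-\boldsymbol{A}^t\tau}$ has derivative $-e^{-\boldsymbol{A}\tau}\boldsymbol{R}e^{-\boldsymbol{A}^t\tau}$ and tends to zero as $\tau\to\infty$. Hence

$$\boldsymbol{P}=\int_0^\infty e^{-\boldsymbol{A}\tau}\boldsymbol{R}\,e^{-\boldsymbol{A}^t\tau}\,d\tau \tag{10}$$

which is symmetric and non-negative definite. The case $\boldsymbol{R}=\boldsymbol{0}$ shows that the linear map $\boldsymbol{P}\mapsto\boldsymbol{A}\boldsymbol{P}+\boldsymbol{P}\boldsymbol{A}^t$ on $N\times N$ matrices is injective, and therefore bijective. ■

## References

[1] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. New York: Springer-Verlag, 1990.

[2] N. J. Bershad, "On the optimum data nonlinearity in LMS adaptation," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-34, pp. 69–76, Feb. 1986.

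[3] A. M. Devraj and S. P. Meyn, "Fastest convergence for Q-learning," arXiv:1707.03770, 2017.

[4] D. L. Duttweiler, "Adaptive filter performance with nonlinearities in the correlation multiplier," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-30, pp. 578–586, Aug. 1982.

[5] B. C. Moore, "Principal component analysis in linear systems: Controllability, observability, and model reduction," *IEEE Trans. Automat. Contr.*, vol. AC-26, pp. 17–32, Feb. 1981.

[6] G. V. Moustakides, "Locally optimum adaptive signal processing algorithms," *IEEE Trans. Signal Processing*, vol. 46, pp. 3315–3325, Dec. 1998.

[7] C. T. Mullis and R. A. Roberts, "Synthesis of minimum roundoff noise fixed point digital filters," *IEEE Trans. Circuits Syst.*, vol. CAS-23, pp. 551–562, Sept. 1976.

[8] B. Widrow and S. D. Stearns, *Adaptive Signal Processing*. Englewood Cliffs, NJ: Prentice-Hall, 1985.
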